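\documentclass[11pt]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,mathtools,algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\eps}{\varepsilon}
\newcommand{\yh}{\hat{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\F}{\mathcal{F}}

\begin{document}

\title[Debiasing with One High-Fidelity Evaluation]{Order-Optimal Debiasing of Uniformly Accurate Estimators with One High-Fidelity Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multifidelity Monte Carlo estimation under a small budget reserves one high-fidelity evaluation in order to remain unbiased. The worst-case price of unbiasedness is determined here, up to universal constants, in the following setting. A biased method of any kind has mean squared error at most $\eps^2$ under every finitely supported input distribution, the high-fidelity output has variance at most $\sigma^2$, the bounds $\sigma\geq2\eps$ are known, and drawing inputs is free. Then one high-fidelity evaluation and $q\geq3$ calls to the method give an exactly unbiased estimator with mean squared error of order
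\[
\eps^2\left(1+\frac{\log^2(\sigma/\eps)}{q\log^2q}\right),
\]
and this order is optimal among all unbiased estimators with these resources. The optimal order is $\sigma^{4/3}\eps^{2/3}$ with two calls and $\sigma^2$ with one. For linear estimators the factor $\log^2q$ is absent. An example with nearly linear models on a high-dimensional simplex shows that the logarithmic loss persists when the models may be evaluated directly at arbitrary points.
\end{abstract}

\maketitle

\section{Introduction}

Multifidelity Monte Carlo (MFMC) estimation \cite{pwg} combines cheap surrogates with an expensive model so that the result is unbiased whatever the errors of the surrogates may be. When resources are scarce this guarantee becomes a binding constraint, since the optimal real-valued allocation may ask for less than one high-fidelity evaluation. Gruber, Gunzburger, Ju and Wang \cite{ggjw} respond by making exactly one such evaluation and redistributing the rest of the budget. In \cite[Remark 2.1]{ggjw} they also raise the possibility of omitting this evaluation and accepting a bias, which they leave for future work. Once bias is allowed, however, the competitors include many methods besides MFMC, such as deterministic cubature, fitted surrogates, clipped averages, or a single surrogate run at the mean input. This leads to the question of how much any such method can gain over the best unbiased one.

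This work answers the question up to constants for methods whose accuracy is uniform over the input distribution, in a cost model which charges only for model evaluations. Suppose that such a method has cost $w$ and root mean squared error $\eps$, that the high-fidelity model has cost $w_1$ and standard deviation at most $\sigma$, and let $L=\log(\sigma/\eps)$ be large. One high-fidelity evaluation and three calls to the method then remove its bias exactly, at the price of a factor $O(L)$ in the error (cf.\ Algorithm~\ref{alg:three}). A budget of $w_1+O((L/\log L)^2)w$ removes it at the price of a constant factor (cf.\ Theorem~\ref{thm:adaptive}). Both statements are optimal in the worst case, and the optimal order of the error is found for every number of calls (cf.\ Corollary~\ref{cor:rates}). Moreover, there is a class of models on which no unbiased estimator of any form improves on the order of this budget (cf.\ Corollary~\ref{cor:budget}).

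Several lines of earlier work are related. Integer allocations for MFMC have recently been refined in \cite{liang}, and the estimator itself has been generalized to approximate control variates \cite{acv} and best linear unbiased estimators \cite{blue}. These works optimize within families that are unbiased by construction, as are classical random quadratures with polynomial exactness such as \cite{so}. The closest general debiasing methods are those of McLeish \cite{mcleish} and Rhee and Glynn \cite{rg}, which randomly truncate a sequence of approximations converging to the target. Their cost is random and typically unbounded, and the consequences of this are studied in \cite{wbg}. A squared logarithm is familiar from critical multilevel hierarchies \cite{giles,pj}, where it results from a prescribed relation between cost and accuracy. In contrast, the present setting has one method of fixed accuracy and a budget which may never be exceeded. Among the tools used below, control variates formed from identically distributed terms are standard in Markov process simulation \cite{hg}, the Hellinger bound on the variance is of the type found in \cite{dsh}, and the logarithmic obstruction is the near-linearity of entropy exploited by Ribe \cite{ribe}. A related logarithm governs representations by commutators \cite{kalton}. The next Section makes the problem precise.

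\section{Overview of MFMC and Debiasing}\label{sec:overview}

Let $Z$ be a random variable with law $P$ on a Borel subset $\mathcal D$ of a Euclidean space, and let $f^1,\dots,f^k:\mathcal D\to\R$ be models with costs $w_1,\dots,w_k$. The quantity of interest is $y=\E f^1(Z)$. If $\bar y^i_m$ is the average of $f^i$ over the first $m$ of the i.i.d.\ samples $\z_1,\z_2,\dots$ of $Z$, the MFMC estimator is
\[
\yh=\bar y^1_{m_1}+\sum_{i=2}^k\alpha_i\left(\bar y^i_{m_i}-\bar y^i_{m_{i-1}}\right),\qquad 1\leq m_1\leq\dots\leq m_k .
\]
Its cost is $\sum_iw_im_i$, so that samples of $Z$ are free. This convention is kept throughout. In the small-budget regime of \cite{ggjw} one has $m_1=1$, and $\yh$ is the sum of $f^1(\z_1)$ and a correction with mean zero. The mean squared error (MSE) of an estimator is denoted by $e(\yh)=\E(\yh-y)^2$.

To describe the biased competitors, write $y(Q)=\int f^1\,dQ$ for a finitely supported probability measure $Q$ on $\mathcal D$. A \emph{base method} $A$ takes $Q$ as its input distribution and returns a number $A(Q)$ at cost at most $w$. It may use any of the models, and it may be adaptive, nonlinear and randomized, with fresh randomness in each call. Given $\sigma\geq2\eps>0$, the pair $(f^1,A)$ is \emph{admissible} if
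\begin{equation}\label{eq:adm}
\Var f^1(Z)\leq\sigma^2,\qquad \E\big(A(Q)-y(Q)\big)^2\leq\eps^2\quad\text{for every }Q.
\end{equation}
The bias $b(Q)=\E A(Q)-y(Q)$ then satisfies $|b|\leq\eps$ but is otherwise arbitrary. All maps are assumed to be measurable.

A \emph{$q$-call estimator} knows $\mathcal D,P,\sigma,\eps$, evaluates $f^1$ at most once, and calls $A$ at most $q$ times. Its choices may be random and may depend on earlier outputs, but the limits hold whatever it observes, so its cost never exceeds $w_1+qw$. It is \emph{linear} if it returns a linear combination of the outputs, with all arguments and coefficients drawn before any output is seen. Let $e_q$ be the infimum of the numbers $V$ such that, for every $(\mathcal D,P)$, some $q$-call estimator is unbiased and has MSE at most $V$ for all admissible pairs. Define $e_q^{\mathrm{lin}}$ in the same way using linear estimators. Below, $L=\log(\sigma/\eps)$, the letters $c,C$ denote positive universal constants, and $\asymp$ denotes equality up to such constants.

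\begin{remark}
The problem is easy if $b$ is known to be linear in $Q$, as it is for MFMC applied to the surrogates alone with fixed weights and sample sizes. If $Q$ is the empirical measure of $N\geq\sigma^2/\eps^2$ samples, then $f^1(\z)-A(\delta_{\z})+A(Q)$ with $\z\sim P$ is unbiased and has MSE at most $9\eps^2$. The difficulty lies in methods whose bias at point masses says nothing about their bias at other distributions. A surrogate run at the mean input is one example.
\end{remark}

\section{Debiasing Algorithms}\label{sec:alg}

If several random measures have the same law, then any combination of the corresponding outputs of $A$ with coefficients summing to zero has mean zero, regardless of $b$. The idea is to choose measures for which this combination also replaces $f^1(\z_1)$ by an average over many samples. Algorithm~\ref{alg:three} does so by arranging the samples in a binary tree.

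\begin{algorithm}[!ht]
\caption{Debiasing with Three Calls}\label{alg:three}
\begin{algorithmic}[1]
\State Set $d=\lceil2\log_2(\sigma/\eps)\rceil$ and draw i.i.d.\ samples $\z_j$ of $Z$ for $1\leq j<2^{d+1}$.
\State Set $a_j=2^{-l}/d$ for $2^l\leq j<2^{l+1}$ and $0\leq l<d$.
\State Form the probability measures
\[
Q_0=\sum_{j=1}^{2^d-1}a_j\delta_{\z_j},\qquad
Q_1=\sum_{j=1}^{2^d-1}a_j\delta_{\z_{2j}},\qquad
Q_2=\sum_{j=1}^{2^d-1}a_j\delta_{\z_{2j+1}}.
\]
\State \Return $\yh=f^1(\z_1)+d\left(\tfrac12A(Q_1)+\tfrac12A(Q_2)-A(Q_0)\right)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:linear}
For every admissible pair, Algorithm~\ref{alg:three} is unbiased and satisfies $e(\yh)\leq(2d+1)^2\eps^2$. Moreover,
\[
e_0^{\mathrm{lin}}\leq\sigma^2,\qquad
e_2^{\mathrm{lin}}\leq16\,\sigma^{4/3}\eps^{2/3},\qquad
e_q^{\mathrm{lin}}\leq C\eps^2\left(1+\frac{L^2}{q}\right)\quad(q\geq3).
\]
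\end{theorem}

\begin{proof}
Each of $Q_0,Q_1,Q_2$ places the weights $a_j$ on i.i.d.\ samples. The three measures therefore have the same law, and $\E\yh=y$. The measure $\frac12(Q_1+Q_2)$ gives $\z_j$ the weight $2^{-l}/d$ for $2^l\leq j<2^{l+1}$ and $1\leq l\leq d$. Hence
\[
\delta_{\z_1}+d\left(\tfrac12Q_1+\tfrac12Q_2-Q_0\right)=2^{-d}\sum_{j=2^d}^{2^{d+1}-1}\delta_{\z_j}.
\]
Thus $\yh$ is a Monte Carlo average of $2^d$ values of $f^1$ plus a combination of the three errors $A(Q_i)-y(Q_i)$. Minkowski's inequality gives $e(\yh)^{1/2}\leq2^{-d/2}\sigma+2d\eps\leq(2d+1)\eps$. This also proves the last bound for $q=3,4$.

For $q\geq5$, let $W$ be the output of Algorithm~\ref{alg:three} with $f^1(\z_1)$ replaced by $A(\delta_{\z_1})$. It uses four calls, has mean $y+\E b(\delta_Z)$, and has variance at most $(2d+2)^2\eps^2$. Take $n=\lfloor(q-1)/4\rfloor$ independent copies $W_i$ and a fresh sample $\z$. Then
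\[
f^1(\z)-A(\delta_{\z})+\frac1n\sum_{i=1}^nW_i
\]
is unbiased, with variance at most $\eps^2(1+(2d+2)^2/n)$.

For $q=2$, set $a_j=2(N+1-j)/(N(N+1))$ for $1\leq j\leq N$. The measures $Q_0=\sum a_j\delta_{\z_j}$ and $Q_1=\sum a_j\delta_{\z_{j+1}}$ have the same law, and
\[
\delta_{\z_1}+\frac{N+1}{2}(Q_1-Q_0)=\frac1N\sum_{j=2}^{N+1}\delta_{\z_j}.
\]
So $f^1(\z_1)+\frac{N+1}2(A(Q_1)-A(Q_0))$ is unbiased, with root MSE at most $\sigma/\sqrt N+(N+1)\eps$. For $N=\lceil(\sigma/\eps)^{2/3}\rceil$ this is at most $4\sigma^{2/3}\eps^{1/3}$. For $q=0$, return $f^1(\z_1)$.
\end{proof}

\begin{remark}
Algorithm~\ref{alg:three} needs less than \eqref{eq:adm}. It is unbiased whenever $f^1(Z)$ and $A(Q_0)$ are integrable, and its error bound uses the accuracy of $A$ only on average over $Q_0$. It draws at most $4\sigma^2/\eps^2$ samples of $Z$.
\end{remark}

When more calls are available, a tree with $r$ branches at each node has depth only about $2L/\log r$. To benefit from this, each random measure must be reused in $r$ different averages, which correlates the errors of $A$. It will now be shown that a pilot stage can make these correlations small. Until the end of this Section, outputs are rescaled so that $\eps=1$.

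Fix integers $r\geq2$ and $d\geq1$. Let $P_0,\dots,P_d$ be independent, with $P_l$ the empirical measure of $r^l$ samples of $Z$, and set
\begin{equation}\label{eq:blocks}
X=\frac1d\sum_{l=0}^{d-1}P_l,\qquad Y=\frac1d\sum_{l=1}^{d}P_l,\qquad\text{so that}\qquad P_0+d(Y-X)=P_d.
\end{equation}
A realization of $X$ is called a \emph{block}. Note that $Y$ has the law of the average of $r$ independent blocks. For blocks $x_1,\dots,x_{2r}$, the quantity
\[
\Gamma(x_1,\dots,x_{2r})=A\Big(\frac1{2r}\sum_{i}x_i\Big)-\frac1{2r}\sum_iA(x_i)
\]
can be observed with $2r+1$ calls. Since $y(\cdot)$ is linear, $\E\Gamma^2\leq4$. Its mean
\[
h(x_1,\dots,x_{2r})=b\Big(\frac1{2r}\sum_ix_i\Big)-\frac1{2r}\sum_ib(x_i)
\]
is symmetric and bounded by $2$ in absolute value. For an $r$-tuple $J$ of blocks, define
\[
g_J(x)=\E\,h(x,X_2,\dots,X_r,J),
\]
where $X_2,\dots,X_r$ are independent blocks. The symbols $\Var_X$ and $\Cov_X$ refer to functions evaluated at one fresh block, with everything else held fixed.

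\begin{lemma}\label{lem:pilot}
Let $T=r^2$. With at most $3r^9$ calls to $A$, one can generate random $r$-tuples of blocks $J_1,\dots,J_T$ such that
\[
\E\,\Var_X\Big(\frac1T\sum_{t=1}^Tg_{J_t}\Big)\leq\frac{410}{r^2}.
\]
\end{lemma}

\begin{proof}
As in Blackwell's approachability argument \cite{blackwell}, each new term is chosen to have little positive covariance with the current sum. Let $J_1$ consist of fresh blocks. Condition on $J_1,\dots,J_t$, and write $S=\sum_{s\leq t}g_{J_s}$ and $v=\Var_XS$.

Draw $m=r^4$ pairs $(x_i,x_i')$ of blocks, all independent, and compute
\[
\xi_i=\sum_{s=1}^t\big(\Gamma(x_i,\ast,J_s)-\Gamma(x_i',\ast,J_s)\big),
\]
where each $\ast$ stands for $r-1$ fresh blocks. The triples $(x_i,x_i',\xi_i)$ are i.i.d., and
\[
\E[\xi_i\mid x_i,x_i']=S(x_i)-S(x_i'),\qquad \E\xi_i^2\leq\kappa^2:=2v+8t.
\]
Set $p_i=|\xi_i|/\sum_j|\xi_j|$, or $p_i=1/m$ if all $\xi_j$ vanish. Let $(x_i^+,x_i^-)$ be $(x_i,x_i')$ if $\xi_i\geq0$ and $(x_i',x_i)$ otherwise. Draw $\alpha$ uniformly from $[0,1]$. Given $\alpha$, generate the $r$ entries of $J_{t+1}$ independently: choose an index $i$ with probability $p_i$, and take $x_i^+$ with probability $\alpha$ and $x_i^-$ otherwise. Each entry thus has law $\nu_\alpha=\alpha\nu^++(1-\alpha)\nu^-$, where $\nu^\pm=\sum_ip_i\delta_{x_i^\pm}$. Over all steps, the number of calls is $\sum_{t<T}2tm(2r+1)\leq3r^9$.

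Let $G$ be the conditional mean of the function $g_{J_{t+1}}$ given the $m$ triples. Let $F(\alpha)$ be the conditional mean of $h$ when $r-1$ arguments are fresh blocks and the other $r+1$ are independent with law $\nu_\alpha$. This is a polynomial in $\alpha$, and the symmetry of $h$ gives
\[
F'(\alpha)=(r+1)\,\E_{J\sim\nu_\alpha^{\otimes r}}\int g_J\,d(\nu^+-\nu^-).
\]
Integrating over $\alpha$ and using $|F|\leq2$ yields $\int G\,d(\nu^+-\nu^-)\leq4/r$. After multiplication by $m^{-1}\sum|\xi_i|$, it follows that
\begin{equation}\label{eq:pool}
\E\,\frac1m\sum_i\xi_i\big(G(x_i)-G(x_i')\big)\leq\frac{4\kappa}{r}.
\end{equation}

To pass from the sampled pairs to a fresh block, let $G_i$ be defined like $G$ with the $i$th triple deleted. Index $i$ is chosen with probability at most $rp_i$. Conditionally on its not being chosen, $J_{t+1}$ has the law which defines $G_i$. Hence $\|G-G_i\|_\infty\leq4rp_i$, a bound which is trivial if $p_i=1$. Replacing $G$ by $G_i$ in the $i$th term of \eqref{eq:pool} therefore changes its left side by at most
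\[
\frac{8r}{m}\,\E\sum_ip_i|\xi_i|\leq\frac{8r}{m}\,\E\max_i|\xi_i|\leq\frac{8r\kappa}{\sqrt m}=\frac{8\kappa}{r}.
\]
Since $G_i$ is independent of the $i$th triple,
\[
\E\big[\xi_i(G_i(x_i)-G_i(x_i'))\big]=2\,\E\Cov_X(S,G_i).
\]
Also, $m^{-1}\sum_i|\Cov_X(S,G-G_i)|\leq4r\sqrt v/m\leq\kappa/r$. Together these estimates give
\[
2\,\E\Cov_X(S,g_{J_{t+1}})=2\,\E\Cov_X(S,G)\leq14\kappa/r.
\]

Now remove the conditioning and let $v_t=\E\Var_X\sum_{s\leq t}g_{J_s}$. Since $|g_J|\leq2$, Jensen's inequality shows that
\[
v_1\leq4,\qquad v_{t+1}\leq v_t+4+\frac{14}{r}\sqrt{2v_t+8t}.
\]
Summing, the number $a=r^{-2}\max_{t\leq T}v_t$ satisfies $a\leq4+14\sqrt{2a+8}$, so $a\leq410$. Therefore $v_T/T^2\leq410/r^2$.
\end{proof}

The pilot stage defines a modified base method
\begin{equation}\label{eq:modified}
A'(Q)=2A\big(\tfrac12Q+\tfrac12\bar J_t\big)-A(\bar J_t),
\end{equation}
where $\bar J_t$ is the average of the entries of $J_t$, and $t$ is drawn uniformly from $\{1,\dots,T\}$ afresh in each use. Given the pilot, $A'$ has root MSE at most $3$ for every $Q$. Algorithm~\ref{alg:adaptive} applies it to overlapping averages of blocks, arranged by a Sidon set as in a balanced incomplete $U$-statistic \cite{blom}.

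\begin{algorithm}[!ht]
\caption{Adaptive Debiasing}\label{alg:adaptive}
\begin{algorithmic}[1]
\Require $q\geq11\cdot2^9$.
\State Set $n=\lfloor q/11\rfloor$, $r=\lfloor n^{1/9}\rfloor$ and $d=\lceil2L/\log r\rceil$.
\State Run the pilot stage of Lemma~\ref{lem:pilot} and define $A'$ by \eqref{eq:modified}.
\State With $P_0,X,Y$ coupled as in \eqref{eq:blocks}, compute $n$ fresh copies $W_i$ of
\[
W=A(P_0)+d\big(A'(Y)-A(X)\big).
\]
\State Draw fresh blocks $X_i$ for $i\in\mathbb Z/n\mathbb Z$, set $s_j=j+2rj^2$, and compute
\[
Y_i=\frac1r\sum_{j=1}^rX_{i+s_j},\qquad D=\frac1n\sum_i\big(A'(Y_i)-A(X_i)\big).
\]
\State Draw a fresh sample $\z$ of $Z$.
\State \Return $\yh=f^1(\z)-A(\delta_{\z})+\frac1n\sum_iW_i-dD$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:adaptive}
For all $\sigma\geq2\eps>0$ and $q\geq3$,
\[
e_q\leq C\eps^2\left(1+\frac{L^2}{q\log^2q}\right).
\]
\end{theorem}

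\begin{proof}
For $q<11\cdot2^9$ this follows from Theorem~\ref{thm:linear}. Otherwise take $\eps=1$ and use Algorithm~\ref{alg:adaptive}, which makes at most $3r^9+7n+1\leq q$ calls. Condition on the pilot, let $b'$ be the bias of $A'$, and put $b_0=\E b(\delta_Z)$ and $\beta=\E b'(Y)-\E b(X)$.

The difference $f^1(\z)-A(\delta_\z)$ has mean $-b_0$ and variance at most $1$. By \eqref{eq:blocks}, $W-y(P_d)$ is a combination of errors of $A$ and $A'$, with mean $b_0+d\beta$ and $L^2$ norm at most $1+4d$. As $\Var y(P_d)\leq\sigma^2r^{-d}\leq1$, it follows that $\E W=y+b_0+d\beta$ and $\Var W\leq(4d+2)^2$. Finally, $\sum Y_i=\sum X_i$, so
\begin{equation}\label{eq:D}
D=\frac1n\sum_i\big(A'(Y_i)-y(Y_i)\big)-\frac1n\sum_i\big(A(X_i)-y(X_i)\big).
\end{equation}
The $s_j$ are distinct and at most $3r^3<n/2$. Each $Y_i$ is therefore an average of $r$ independent blocks, and $\E D=\beta$. Consequently $\yh$ has conditional mean $y$.

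It remains to bound the variance of $D$. Distinct $Y_i,Y_{i'}$ share at most one block. Indeed, two shared blocks would give $i+s_j\equiv i'+s_l$ and $i+s_{j'}\equiv i'+s_{l'}$ with $j\neq j'$. Then $s_j+s_{l'}=s_l+s_{j'}$ as integers. Reduction modulo $2r$ gives $j+l'=l+j'$, and hence also $j^2+l'^2=l^2+j'^2$. Thus $\{j,l'\}=\{l,j'\}$, which forces $j=l$ and $i=i'$.

Two terms of the first sum in \eqref{eq:D} are independent if they share no block. If they share one, they are independent given that block, so their covariance is $\zeta=\Var_X\chi$, where
\[
\chi(x)=\E\,b'\Big(\frac{x+X_2+\dots+X_r}{r}\Big)=\frac2T\sum_{t=1}^Tg_{J_t}(x)+\frac{b(x)}r+\text{constant}.
\]
The last equality follows from \eqref{eq:modified} and the definition of $g_J$. Each $Y_i$ meets fewer than $r^2$ others, so $\Var D\leq2(9+r^2\zeta)/n+2/n$. By Lemma~\ref{lem:pilot}, the mean of $\zeta$ over the pilot is at most $C/r^2$.

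The three parts of $\yh$ are independent given the pilot, and so $e(\yh)\leq1+Cd^2/n$. The result follows from $n\geq cq$, $\log r\geq c\log q$ and $d\leq1+2L/\log r$.
\end{proof}

\section{Worst-Case Examples}\label{sec:lower}

The bounds of the previous Section are now shown to be sharp. Let $\Delta\subset\R^M$ be the probability simplex, and let $Z$ be uniform on its vertices $\be_1,\dots,\be_M$. Define $\F$ to be the class of pairs of Borel functions $f^1,f^2:\Delta\to\R$ such that $\Var f^1(Z)\leq\sigma^2$ and, for some $\theta\in\R^M$,
\[
|f^i(\z)-\theta\cdot\z|\leq\eps/2,\qquad \z\in\Delta,\quad i=1,2.
\]
On this class, a single evaluation of $f^2$ at the mean input has error at most $\eps$ under every input distribution. Taking this as $A$, and the vertex set as $\mathcal D$, gives an admissible pair. A $q$-call estimator then evaluates $f^1$ at one vertex and $f^2$ at $q$ points of $\Delta$. Estimators which evaluate either model anywhere in $\Delta$ will also be considered. Write $V=\sup_\F e(\yh)$, which may be assumed finite, and let $|\cdot|$ denote the Euclidean norm.

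\subsection{Arbitrary estimators}

For two laws with densities $p_\pm$, let $H^2=\int(\sqrt{p_+}-\sqrt{p_-})^2$. If a statistic has means $\pm t$ and second moments at most $B$ under these laws, then
\begin{equation}\label{eq:hell}
t^2\leq H^2B.
\end{equation}
This follows by factoring $p_+-p_-=(\sqrt{p_+}-\sqrt{p_-})(\sqrt{p_+}+\sqrt{p_-})$ and applying the Cauchy--Schwarz inequality (cf.\ \cite[Lemma 2.1]{dsh}). The next result applies \eqref{eq:hell} to a perturbation $\psi$ which changes $y$ but looks nearly linear on every short list of points.

\begin{lemma}\label{lem:hide}
Fix $n\geq1$, $R\geq1$ and $\delta\geq0$, and let $M$ be sufficiently large in terms of $n,R,\delta,\sigma,\eps$. Let $\mathcal L$ be either the set of all lists of $n$ points of $\Delta$, or the set of those which contain a vertex. Suppose that $\psi:\Delta\to[0,1]$ equals $1$ at the vertices, and that for each $(\z_1,\dots,\z_n)\in\mathcal L$ there is $\bu\in\R^M$ with
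\begin{equation}\label{eq:fit}
|\bu|^2\leq R,\qquad|\psi(\z_j)-\bu\cdot\z_j|\leq\delta\quad(1\leq j\leq n).
\end{equation}
If $\yh$ is unbiased on $\F$, and the points it evaluates in any run are contained in some list of $\mathcal L$, then
\[
V+\eps^2\geq\frac1{700\,I},\qquad\text{where}\quad I=\frac R{\sigma^2}+\frac{n\delta^2}{\eps^2}.
\]
\end{lemma}

\begin{proof}
Set $s=\sigma/4$ and $\tau=\eps/8$. Partition $\Delta$ into finitely many Borel cells of diameter at most $\tau/(s\sqrt M)$, each vertex being a cell by itself. Let $[\z]$ be a fixed representative of the cell containing $\z$. Let $\theta$ have the density $\gamma$ of a centered Gaussian vector with independent entries of variance $s^2$. Attach to each cell an independent variable $\eta$ with density
\[
\nu(x)=\tau^{-1}\cos^2\big(\pi x/(2\tau)\big)\,\mathbf 1_{\{|x|\leq\tau\}}.
\]
For $t=\pm\tau$, consider the random models
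\[
f^1(\z)=f^2(\z)=\theta\cdot[\z]+t\psi([\z])+\eta_{[\z]}.
\]
The event $\Omega_0=\{|\theta|^2\leq4Ms^2\}$ fails with probability at most $2/(9M)$, by Chebyshev's inequality. On $\Omega_0$ the models are within $4\tau=\eps/2$ of $\theta\cdot\z$, and $f^1(Z)$ has standard deviation at most $2s+\tau\leq\sigma$. So they belong to $\F$. Moreover $y=t+M^{-1}\sum_i(\theta_i+\eta_{\be_i})$. By symmetry and unbiasedness,
\begin{equation}\label{eq:moments}
\E[\yh\mid\Omega_0]=t,\qquad\E[\yh^2\mid\Omega_0]\leq V+\tau^2+\sigma^2/M.
\end{equation}

Next, the laws of the observations for $t=\pm\tau$ are compared without conditioning on $\Omega_0$. Fix the internal randomness of the estimator, and replace each queried point by its representative, which preserves membership in $\mathcal L$. A repeated cell gives no new information. Replace each repeated or unused query by a dummy query which returns fresh noise of density $\nu$, and which is recorded as $\z_j=0$ with $\psi(0)=0$. Condition \eqref{eq:fit} is unaffected. The observations $x\in\R^n$ now have density
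\[
p_t(x)=\int\gamma(\theta)\prod_{j=1}^n\nu\big(x_j-\theta\cdot\z_j-t\psi(\z_j)\big)\,d\theta,
\]
where $\z_j$ depends only on $x_1,\dots,x_{j-1}$. For a fixed $x$, choose $\bu$ as in \eqref{eq:fit} and set $\delta_j=\psi(\z_j)-\bu\cdot\z_j$. Translating $\theta$ gives
\[
p_t(x)=\int\gamma(\theta-t\bu)\prod_{j=1}^n\nu\big(x_j-\theta\cdot\z_j-t\delta_j\big)\,d\theta.
\]
For $|a|\leq1$, the product formula for cosines shows that
\begin{equation}\label{eq:cos}
\sqrt{\nu(x-\tau a)\nu(x+\tau a)}=\big(\nu(x)-\tau^{-1}\sin^2(\pi a/2)\big)_+.
\end{equation}
For $|a|\leq\delta$ the left side is therefore at least $\tilde\nu(x):=(\nu(x)-\pi^2\delta^2/(4\tau))_+$, and this is also true when $\delta>1$ because then $\tilde\nu=0$. Note that $\int\tilde\nu\geq1-\pi^2\delta^2/2$. The Cauchy--Schwarz inequality now gives
\[
\sqrt{p_\tau(x)p_{-\tau}(x)}\geq\exp\Big(-\frac{\tau^2R}{2s^2}\Big)\int\gamma(\theta)\prod_{j=1}^n\tilde\nu(x_j-\theta\cdot\z_j)\,d\theta.
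\]
The right side no longer involves $\bu$, so the dependence of $\bu$ on $x$ is harmless. Integrating in the order $x_n,\dots,x_1$ for fixed $\theta$ yields
\[
\int\sqrt{p_\tau p_{-\tau}}\geq\exp\Big(-\frac{\tau^2R}{2s^2}\Big)\Big(\int\tilde\nu\Big)^n\geq1-\frac{\tau^2R}{2s^2}-\frac{\pi^2n\delta^2}{2}.
\]
Hence $H^2\leq\tau^2R/s^2+\pi^2n\delta^2\leq640\,\tau^2I$. Averaging gives the same bound for the joint laws of the internal randomness and the observations.

The squared Hellinger distance is at most twice the total variation distance, so conditioning both laws on $\Omega_0$ increases $H$ by at most $2/\sqrt M$. By \eqref{eq:hell} and \eqref{eq:moments},
\[
V+\tau^2+\frac{\sigma^2}M\geq\frac{\tau^2}{\big(\tau\sqrt{640I}+2/\sqrt M\big)^2},
\]
which implies the claim for large $M$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $\sigma\geq2\eps>0$ and $n\geq1$, and let $M$ be sufficiently large in terms of these parameters. Suppose that $\yh$ is unbiased on $\F$. It may be adaptive, nonlinear and randomized.
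\begin{enumerate}
\item If $\yh$ makes at most $n$ evaluations, of either model and at arbitrary points, then
\[
V+\eps^2\geq\frac{\eps^2L^2}{700\,n(1+\log^2n)}.
\]
\item If $\yh$ is a $2$-call estimator, then $V+\eps^2\geq c\,\sigma^{4/3}\eps^{2/3}$.
\item If $\yh$ is a $1$-call estimator, then $V+\eps^2\geq c\,\sigma^2$.
\item If $\yh$ evaluates $f^1$ at most once, then $V\geq c\,\eps^2$.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) Consider the truncated entropy function
\begin{equation}\label{eq:entropy}
\psi(\z)=\sum_{i=1}^Mz_i\phi(z_i),\qquad\phi(a)=\Big(1+\frac{\log a}{L}\Big)_+,\qquad\phi(0)=0.
\end{equation}
It takes values in $[0,1]$ and equals $1$ at the vertices. Given $\z_1,\dots,\z_n$, let $a_i$ be the largest of their $i$th coordinates, and set $u_i=\phi(a_i)$. Then $\sum a_i\leq n$, and $u_i\in[0,1]$ vanishes unless $a_i>\eps/\sigma$. So $|\bu|^2\leq n\sigma/\eps$. For each $\z$ in the list, Jensen's inequality gives
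\[
0\leq\bu\cdot\z-\psi(\z)\leq\frac1L\sum_{z_i>0}z_i\log\frac{a_i}{z_i}\leq\frac{\log n}{L}.
\]
Since $\eps/\sigma=\exp(-L)\leq L^{-2}$, Lemma~\ref{lem:hide} applies with $I\leq n(1+\log^2n)/(\eps^2L^2)$.

(2) Let $\lambda=\lceil(\sigma/\eps)^{2/3}\rceil$, and let $\psi$ be the sum of the $\lambda$ largest coordinates of a nonnegative vector. This function is positively homogeneous, monotone and $\sqrt\lambda$-Lipschitz. Take a list $\z_0=\be,\z_1,\z_2$, where $\be$ is a vertex. By the separation theorem in $\R^3$, condition \eqref{eq:fit} holds with $R=9\lambda$ and $\delta=1/\lambda$ provided that, for all real $c_0,c_1,c_2$,
\begin{equation}\label{eq:dual}
\sum_jc_j\psi(\z_j)\leq3\sqrt\lambda\,|\bv|+\frac1\lambda\sum_j|c_j|,\qquad\bv=\sum_jc_j\z_j.
\end{equation}
Let a prime indicate that the $\be$-coordinate has been set to zero. The $\lambda$th largest coordinate of $\z_j'$ is at most $1/\lambda$, so
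\[
0\leq\z_j\cdot\be+\psi(\z_j')-\psi(\z_j)\leq1/\lambda.
\]
The left side of \eqref{eq:dual} is thus at most $\bv\cdot\be+c_1\psi(\z_1')+c_2\psi(\z_2')+\lambda^{-1}\sum|c_j|$. If $c_1c_2\leq0$, the two middle terms sum to at most $\sqrt\lambda|\bv'|$ by homogeneity and the Lipschitz bound. If $c_1c_2>0$, each is at most $\sqrt\lambda|\bv'|$ in absolute value by monotonicity. This proves \eqref{eq:dual}, and Lemma~\ref{lem:hide} applies with
\[
I=\frac{9\lambda}{\sigma^2}+\frac3{\lambda^2\eps^2}\leq21\,\sigma^{-4/3}\eps^{-2/3}.
\]

(3) Let $\psi$ be the largest coordinate. Given the list $(\be_i,\z)$, choose $l$ with $z_l=\psi(\z)$, and set $\bu=\be_i+(1-z_i/z_l)\be_l$. Then \eqref{eq:fit} holds with $R=2$ and $\delta=0$, so $I=2/\sigma^2$.

(4) With the notation of Lemma~\ref{lem:hide}, take $f^2=0$ and $f^1(\z)=t+\eta_{[\z]}$, where now $t=\pm\tau/(2\pi)$. These pairs lie in $\F$. There is at most one informative observation, so \eqref{eq:cos} gives $H^2\leq1/4$. By \eqref{eq:hell}, $V+t^2+\tau^2/M\geq4t^2$. Hence $V\geq2t^2$ for $M\geq40$.
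\end{proof}

\subsection{Linear estimators}

MFMC with fixed weights is linear, as are the estimators of Theorem~\ref{thm:linear}. The next result shows that the factor $\log^2q$ gained by Algorithm~\ref{alg:adaptive} is unavailable to such estimators.

\begin{theorem}\label{thm:linlower}
Let $M\geq\sigma^2/\eps^2$. Suppose that $\yh=\sum_{j=1}^nc_jf^{i_j}(\z_j)$ is unbiased on $\F$, where the joint law of the $c_j,i_j,\z_j$ does not depend on the models. Then $V+\eps^2\geq\eps^2L^2/(67n)$.
\end{theorem}

\begin{proof}
Put $\bv=\sum_jc_j\z_j$ and
\[
K(\z,\z')=\sum_i\min(z_i,z_i'),\qquad U=\sum_{j,l}c_jc_lK(\z_j,\z_l).
\]
Three choices of $f^1=f^2=f$ in $\F$ will be used. First, let $f=\eps\psi/2$ with $\psi$ from \eqref{eq:entropy}. Unbiasedness gives $\E\sum c_j\psi(\z_j)=1$.

Second, let $f(\z)=\sigma\theta\cdot\z$ with independent random signs $\theta_i$. Averaging the MSE over $\theta$ gives $\sigma^2\E|\bv-\E Z|^2\leq V$. Since $|\E Z|^2=1/M$, it follows that $\E|\bv|^2\leq2(V+\eps^2)/\sigma^2$.

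Third, let $f(\z)=\frac\eps2\operatorname{sign}\sum_iB_i(z_i)$ with independent standard Brownian motions $B_i$. The Gaussian process in this formula has covariance $K$ and unit variance, so $f$ has covariance $\frac{\eps^2}{2\pi}\arcsin K$. The kernel $\arcsin K-K$ is positive semidefinite, by the Schur product theorem and the power series of $\arcsin$. As $\E\yh^2\leq V+\eps^2$ for each such $f$, averaging gives $\E U\leq2\pi(V+\eps^2)/\eps^2$.

Now take $a_i$ and $\bu$ as in the proof of Theorem~\ref{thm:lower}(1). Let $g(a)=a\phi(a)$, and let $\kappa_i(a)$ be the sum of those $c_j$ for which the $i$th coordinate of $\z_j$ exceeds $a$. Then
\[
U=\sum_i\int_0^{a_i}\kappa_i(a)^2\,da,\qquad
\sum_jc_j\psi(\z_j)-\bu\cdot\bv=\sum_i\int_0^{a_i}\kappa_i(a)\big(g'(a)-u_i\big)\,da.
\]
Almost everywhere on $(0,a_i)$ one has $|g'(a)-u_i|\leq(1+\log(a_i/a))/L$, and the square of this bound has integral $5a_i/L^2$. By the Cauchy--Schwarz inequality,
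\[
\sum_jc_j\psi(\z_j)\leq\sqrt{n\sigma/\eps}\,|\bv|+\frac{\sqrt{5nU}}L.
\]
Taking expectations, squaring, and using $\eps/\sigma\leq L^{-2}$ gives
\[
1\leq\frac{2n\sigma}\eps\,\E|\bv|^2+\frac{10n}{L^2}\,\E U\leq(4+20\pi)\frac{n(V+\eps^2)}{\eps^2L^2}.\qedhere
\]
\end{proof}

\subsection{The price of unbiasedness}

The upper and lower bounds can now be combined.

\begin{corollary}\label{cor:rates}
For all $\sigma\geq2\eps>0$, one has $e_0\asymp e_1\asymp\sigma^2$ and $e_2\asymp\sigma^{4/3}\eps^{2/3}$. For all $q\geq3$,
\[
e_q\asymp\eps^2\left(1+\frac{\log^2(\sigma/\eps)}{q\log^2q}\right),\qquad
e_q^{\mathrm{lin}}\asymp\eps^2\left(1+\frac{\log^2(\sigma/\eps)}{q}\right).
\]
\end{corollary}

\begin{proof}
The upper bounds are Theorems~\ref{thm:linear} and~\ref{thm:adaptive}. For the lower bounds, apply Theorems~\ref{thm:lower} and~\ref{thm:linlower} with $n=q+1$, noting that $V\geq c(V+\eps^2)$ by Theorem~\ref{thm:lower}(4).
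\end{proof}

\begin{corollary}\label{cor:budget}
Let $L\geq3$. For admissible pairs, a budget of $w_1+\lceil(L/\log L)^2\rceil w$ suffices for unbiased estimation with MSE at most $C\eps^2$. Conversely, let $\Lambda\geq1$, let $M$ be sufficiently large, and give the models in $\F$ costs $w_1\geq w_2=w$. A biased estimator attains MSE at most $\eps^2$ on $\F$ at cost $w$. Every estimator which is unbiased on $\F$, has MSE at most $\Lambda\eps^2$ there, and never exceeds the budget $p$ must have
\[
p\geq\frac c\Lambda\left(w_1+\frac{L^2}{\log^2L}\,w\right).
\]
\end{corollary}

\begin{proof}
The integer $q=\lceil(L/\log L)^2\rceil$ is at least $L$, so $q\log^2q\geq L^2$ and Theorem~\ref{thm:adaptive} gives the first claim. For the converse, $p\geq w_1$, since the pairs $(f^1,f^2)=(\pm\eps/2,0)$ cannot be distinguished without evaluating $f^1$. The estimator makes at most $n=\lfloor p/w\rfloor$ evaluations. Choose $M$ so that Theorem~\ref{thm:lower}(1) holds for all $n\leq L^2$. In this range $1+\log^2n\leq5\log^2L$, and hence
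\[
n\geq\frac{L^2}{3500(\Lambda+1)\log^2L}.
\]
This inequality is trivial for $n>L^2$. The claim follows from $p\geq(w_1+nw)/2$.
\end{proof}

\begin{remark}
MFMC itself is far from this budget on $\F$. Its MSE \cite[Section 2]{ggjw} is at least $\Var f^1(Z)/m_k$ for all weights and sample sizes. No allocation can therefore reach worst-case MSE $O(\eps^2)$ with fewer than order $\sigma^2/\eps^2=\exp(2L)$ evaluations, whereas order $(L/\log L)^2$ evaluations suffice without bias.
\end{remark}

\section{Conclusion}

The advantage of allowing bias, a possibility raised in \cite{ggjw}, has been determined up to constants for methods that are accurate under every finitely supported input distribution. The single high-fidelity evaluation reserved in that work is enough to debias any such method. Three calls to the method are necessary and sufficient for a logarithmic loss of accuracy in the worst case, and order $(L/\log L)^2$ calls are necessary and sufficient for a bounded loss. These results treat input samples as free, and the examples which attain them have high dimension. Algorithm~\ref{alg:three} has small explicit constants, while those of Algorithm~\ref{alg:adaptive} are large and have not been optimized. The optimal rates when inputs carry a cost, or when the dimension of the simplex is fixed, are not determined here.

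\end{document}
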